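# A Short Proof of Global Convergence of Policy Gradient Algorithms for Indefinite Least Squares Stationary Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorems of Bu and Mesbahi on the linear quadratic regulator (LQR) with indefinite weights. If the cost has a strict local minimizer, then from every stabilizing gain, gradient and natural gradient descent converge linearly and the quasi-Newton iteration converges $Q$-quadratically. The proof rests on one Lyapunov inequality that holds for all gains, stabilizing or not. We also specify a free constant in the original gradient stepsize, and show by an example that it cannot be chosen arbitrarily.

## I. Introduction

Least squares optimal control goes back to Kalman [1], and its theory for indefinite costs to Willems [2]. The classical solution passes through the algebraic Riccati equation, which can be solved by Hewer's iteration [3], [4]. Policy gradient algorithms instead minimize the cost as a function of the feedback gain. Their global convergence was established for positive definite weights in [5], [6], and for indefinite weights by Bu and Mesbahi [7].

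With indefinite weights, the main task is to keep the iterates stabilizing. The proof in [7] follows the search direction to the first marginally stabilizing gain, extracts a limit point of the value matrices, and reaches a contradiction on an eigenvector. It imports the Hessian formula and the rate estimates from [6], and omits the proof that the gradient stepsizes stay away from zero.

In this note, a single inequality (Lemma III.3) shows that natural gradient and quasi-Newton steps are stabilizing. Its trace supplies the uniform bound needed for the quadratic rate and for the gradient stepsizes. A gradient step is certified directly by the current state covariance. We need no continuation or compactness argument, no Hessian and no Riccati theory, and we assume no result from [5]–[7].

The natural gradient and quasi-Newton theorems are proved exactly as stated in [7]. The gradient stepsize of [7] contains a constant $c_0$ that is only required to lie below a threshold. We prove the gradient theorem for an explicit interval of stepsizes, which contains that stepsize for an explicit admissible $c_0$. A restriction on $c_0$ is unavoidable, since values near the threshold can increase the cost.

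Several ingredients are known. The cost difference identity, gradient dominance and the rate estimates drawn from them follow [5], [6], and the quasi-Newton iteration is Hewer's. Lemma III.3 is a strict dissipation inequality. Its closest precedent is the result of Zanon, Gros and Diehl [8] that a stabilizing indefinite LQR has a positive definite equivalent. Adding a storage function to a value function to obtain a Lyapunov function is a device of Grimm et al. [9], used for policy iteration in [10]. For definite weights, Lyapunov certificates of a policy update appear in [11], [12]. Our contribution is the direct proof assembled from these ideas, together with the counterexample.

We fix notation in §II and derive the basic estimates in §III. The convergence theorems are in §IV, the counterexample is in §V, and §VI concludes. The Appendix treats the gradient step.

## II. Notation and Preliminaries

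We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\preceq$ for the semidefinite order, and $\lambda_1$ for the smallest eigenvalue of a symmetric matrix. A square matrix is *Schur* if its spectral radius is less than one. For $M,Y\succeq0$ we have $\lambda_1(Y)\operatorname{Tr}M\le\operatorname{Tr}(MY)\le\|Y\|\operatorname{Tr}M$. We use two textbook facts, for $F$ and for $F^\top$.

- **(L1)** If $F$ is Schur, then $Z=F^\top ZF+M$ has the unique solution $Z=\sum_{t\ge0}(F^\top)^tMF^t$. This solution is linear and order preserving in $M$.
- **(L2)** If $V\succ0$ and $V-F^\top VF\succ0$, then $F$ is Schur.

## III. Problem Setup

Consider the system $x_{k+1}=Ax_k+Bu_k$ with feedback $u_k=-Kx_k$ and stage cost $x_k^\top Qx_k+u_k^\top Ru_k$. The matrices $Q$ and $R$ are symmetric, with no sign condition. Let $A_K=A-BK$, and let $\mathcal S$ be the open set of gains for which $A_K$ is Schur.

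Fix the initial state covariance $\Sigma\succ0$ and put $\sigma=\lambda_1(\Sigma)$. For $K\in\mathcal S$, define the value matrix $X_K$ and the state covariance $Y_K\succeq\sigma I$ by
$$X_K=A_K^\top X_KA_K+Q+K^\top RK,\qquad Y_K=A_KY_KA_K^\top+\Sigma. \tag{1}$$
The cost is $f(K)=\operatorname{Tr}(X_K\Sigma)$. The second equation in (1) gives, for every $Z$,
$$\operatorname{Tr}\big((Z-A_K^\top ZA_K)Y_K\big)=\operatorname{Tr}(Z\Sigma). \tag{2}$$

### A. The cost difference identity

For $K\in\mathcal S$ and an arbitrary gain $L$, set
$$H_K=R+B^\top X_KB,\qquad N_K=RK-B^\top X_KA_K,$$
$$M_K(L)=Q+L^\top RL+A_L^\top X_KA_L-X_K.$$

**Proposition III.1.** *With $D=L-K$,*
$$M_K(L)=D^\top N_K+N_K^\top D+D^\top H_KD. \tag{3}$$
*If also $L\in\mathcal S$, then*
$$X_L-X_K=A_L^\top(X_L-X_K)A_L+M_K(L),\qquad f(L)-f(K)=\operatorname{Tr}\big(M_K(L)Y_L\big). \tag{4}$$

*Proof.* Substitute $L=K+D$ and $A_L=A_K-BD$, and use (1), to get (3). The first identity in (4) restates the equation for $X_L$. The second follows from it by (2). ∎

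In particular, for symmetric $T$,
$$M_K(K-TN_K)=-N_K^\top(2T-TH_KT)N_K. \tag{5}$$

### B. The standing assumption and its consequences

As in [7], the following is assumed throughout.

**Assumption 1.** *The cost $f$ has a strict local minimizer $K_*\in\mathcal S$.*

A subscript $*$ denotes evaluation at $K_*$. We put $h=\lambda_1(H_*)$, $P_K=X_K-X_*$ and $e(K)=f(K)-f(K_*)$.

**Proposition III.2.** *We have $N_*=0$ and $h>0$. For every $K\in\mathcal S$:*

*a) $P_K\succeq0$, $\;H_K\succeq hI$, and $\sigma\operatorname{Tr}P_K\le e(K)$;*

*b) $\sigma h\|K-K_*\|_F^2\le e(K)\le\|H_*\|\,\|Y_K\|\,\|K-K_*\|_F^2$, so $K_*$ is the unique global minimizer;*

*c) $e(K)\le\|Y_*\|\,\|N_K\|_F^2/h$.*

*Proof.* For small $t>0$ we have $K_*-tN_*\in\mathcal S$ and $tH_*\preceq I$. Then (4) and (5) give $e(K_*-tN_*)\le-t\sigma\|N_*\|_F^2$, which forces $N_*=0$. So by (3), for every $L$,
$$M_*(L)=(L-K_*)^\top H_*(L-K_*). \tag{6}$$
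Take $L=K_*+tuv^\top$ with $u,v\ne0$ and $t>0$ small. Then $0<e(L)=t^2(u^\top H_*u)(v^\top Y_Lv)$, so $h>0$.

Now (4) gives $P_K=A_K^\top P_KA_K+M_*(K)$, and hence $P_K\succeq0$ by (L1). The rest of (a) follows from $H_K=H_*+B^\top P_KB$ and $e(K)=\operatorname{Tr}(P_K\Sigma)$. Part (b) follows from (6) and $e(K)=\operatorname{Tr}(M_*(K)Y_K)$.

For (c), completing the square in (3) gives $M_K(K_*)\succeq-N_K^\top H_K^{-1}N_K\succeq-N_K^\top N_K/h$. Apply (4) with $L=K_*$. ∎

The next lemma takes the place of positive definite weights.

**Lemma III.3.** *There are $W\succ0$ and $\alpha\ge0$ such that every gain $L$, stabilizing or not, satisfies*
$$W-A_L^\top WA_L+\alpha M_*(L)\succeq I. \tag{7}$$
*Consequently, for every $K\in\mathcal S$:*

*a) $\operatorname{Tr}Y_K\le\operatorname{Tr}(W\Sigma)+\alpha\,e(K)$;*

*b) if $M_K(L)\preceq0$, then $L\in\mathcal S$.*

*Proof.* Let $W$ solve $W=A_*^\top WA_*+2I$, and put $w=\|W\|$ and $\alpha=(1+w)\|B^\top WB\|/h$. Write $A_L=A_*-B\Delta$ with $\Delta=L-K_*$. Young's inequality and (6) give
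$$A_L^\top WA_L\preceq(1+w^{-1})(W-2I)+(1+w)\Delta^\top B^\top WB\Delta\preceq W-I+\alpha M_*(L),$$
which is (7).

For (a), set $L=K$ in (7), take the trace against $Y_K$, and use (2) and (4).

For (b), the definition of $M$ gives $P_K-A_L^\top P_KA_L=M_*(L)-M_K(L)$. Hence $V=W+\alpha P_K\succ0$ satisfies
$$V-A_L^\top VA_L\succeq I-\alpha M_K(L)\succeq I,$$
and (L2) applies. ∎

## IV. Global Convergence of Policy Gradient Algorithms

Fix any $K_0\in\mathcal S$, and let a subscript $j$ denote evaluation at $K_j$. The gradient, natural gradient and quasi-Newton iterations are
$$\begin{aligned}
\text{GD:}\quad&K_{j+1}=K_j-2\eta_jN_jY_j,\\
\text{NGD:}\quad&K_{j+1}=K_j-2\eta_jN_j,\\
\text{QN:}\quad&K_{j+1}=K_j-2\eta_jH_j^{-1}N_j.
\end{aligned}$$
On the sublevel set $\mathcal S_0=\{K\in\mathcal S:f(K)\le f(K_0)\}$, Proposition III.2(a) and Lemma III.3(a) give
$$\|H_K\|\le\bar a:=\|H_*\|+\|B\|^2e(K_0)/\sigma,\qquad\|Y_K\|\le\bar y:=\operatorname{Tr}(W\Sigma)+\alpha\,e(K_0). \tag{8}$$

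Both linear rates come from one observation. Suppose that the iterates are stabilizing and that, for some $\gamma>0$ and all $j$,
$$f(K_{j+1})\le f(K_j)-\gamma\|N_j\|_F^2. \tag{9}$$
Proposition III.2(c) gives $e(K_{j+1})\le q\,e(K_j)$ with $q=\max\{\tfrac12,\,1-\gamma h/\|Y_*\|\}<1$. With $C=\|H_*\|\bar y/(\sigma h)$, Proposition III.2(b) then yields
$$f(K_j)-f(K_*)\le q^j\big(f(K_0)-f(K_*)\big),\qquad\|K_j-K_*\|_F^2\le Cq^j\|K_0-K_*\|_F^2. \tag{10}$$

**Theorem IV.1 (Natural gradient).** *The NGD iterates with $\eta_j=1/(2\|H_j\|)$ are stabilizing and satisfy (10) for some $q\in(0,1)$ and $C>0$.*

*Proof.* Suppose $K_j\in\mathcal S_0$. The update is $K_{j+1}=K_j-TN_j$ with $T=I/\|H_j\|$, and
$$TH_jT\preceq T,\qquad T\succeq I/\bar a. \tag{11}$$
By (5), $M_j(K_{j+1})\preceq-N_j^\top N_j/\bar a$. Lemma III.3(b) gives $K_{j+1}\in\mathcal S$, and (4) gives (9) with $\gamma=\sigma/\bar a$. In particular $K_{j+1}\in\mathcal S_0$, which closes the induction. ∎

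**Theorem IV.2 (Quasi-Newton).** *The QN iterates with $\eta_j=1/2$ are stabilizing and converge to $K_*$. For some $q_2,c_2>0$ and all $j\ge0$,*
$$f(K_{j+1})-f(K_*)\le q_2\big(f(K_j)-f(K_*)\big)^2,\qquad\|K_{j+1}-K_*\|_F^2\le c_2q_2\|K_j-K_*\|_F^4.$$

*Proof.* The matrix $T=H_j^{-1}$ also satisfies (11). So the iterates stay in $\mathcal S_0$ and obey (10), by the preceding proof.

The update reads $H_jK_{j+1}=B^\top X_jA$, and $N_*=0$ reads $RK_*=B^\top X_*A_*$. Therefore
$$H_j(K_{j+1}-K_*)=B^\top X_jA_*-RK_*=B^\top P_jA_*.$$
Fix $b>\|B\|\|A_*\|/(\sigma h)$. Since $\|P_j\|_F\le\operatorname{Tr}P_j$, Proposition III.2(a) gives
$$\|K_{j+1}-K_*\|_F\le b\,e(K_j).$$
By Proposition III.2(b) and (8), $e(K)\le c_2\|K-K_*\|_F^2$ on $\mathcal S_0$, where $c_2=\|H_*\|\bar y$. Applying this at $K_{j+1}$ and at $K_j$ gives the two claims with $q_2=c_2b^2$. ∎

We turn to the gradient stepsize. Fix $K\in\mathcal S$, drop the subscripts on $H$, $N$ and $Y$, and put $G=NY$. As in [7], let
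$$\mu_1=\|Y\|\|BG\|^2/\sigma,\qquad\mu_2=\|Y\|\|BG\|\|A_K\|/\sigma.$$
Set $\theta(\eta)=4\mu_1\eta^2+4\mu_2\eta$ and $\kappa=\|Y\|/\lambda_1(Y)$. Define $\bar\eta(K)$ as the positive root of
$$\sqrt\kappa\,\theta(\eta)+\eta\|H\|\|Y\|=\tfrac13. \tag{12}$$

The stepsize of [7, Theorem A.3] is $\min(\eta^\circ,c_0)$, for an unspecified $c_0<\bar c$. Here $\eta^\circ$ (called $\eta_0$ there) and $\bar c$ are the positive roots of
$$16\mu_1\eta^2+8\mu_2\eta=1\qquad\text{and}\qquad a_2c^2+a_1c=1, \tag{13}$$
where
$$a_1=\beta\|Y\|\big(\|H\|+4\|N\|\|Y\|\big),\qquad a_2=4\beta\|H\|\|N\|\|Y\|^2,\qquad\beta=\frac1{1-\theta(\eta^\circ)}.$$
By (13), $\theta(\eta^\circ)\le\frac12$, so $1\le\beta\le2$. When $BG=0$, we set $\eta^\circ=\infty$ and $\beta=1$.

**Theorem IV.3 (Gradient).** *If $d\le\eta_j\le\bar\eta(K_j)$ for some $d>0$ and all $j$, then the GD iterates stay in $\mathcal S_0$ and satisfy (10) for some $q\in(0,1)$ and $C>0$. This condition holds for each of the following choices:*

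*a) $\eta_j=\bar\eta(K_j)$;*

*b) any sufficiently small constant stepsize;*

*c) the stepsize $\min(\eta^\circ,c_0)$ of [7], with $c_0=\min(\bar c/2,\bar\eta)$, evaluated at $K_j$.*

The proof is in the Appendix.

## V. An Example

We show that the gradient theorem fails if $c_0$ may be any number in $[\bar c/2,\bar c)$. The convergence proofs do not use this section.

Let $\ell=40000$. Let $S$ be the shift on $\mathbb R^\ell$, so that $(Sz)_1=0$ and $(Sz)_{i+1}=z_i$, and let $\Lambda=\operatorname{diag}(1,\dots,\ell)$. The state is $x=(z,y,p)\in\mathbb R^\ell\times\mathbb R^\ell\times\mathbb R$ and the input is $(v,u)\in\mathbb R\times\mathbb R^\ell$. For small $\varepsilon>0$, take the dynamics and initial gain
$$z^+=Sz,\qquad y^+=Sy+\Lambda^{-1}z+\varepsilon^{-2}u,\qquad p^+=z_\ell/\sqrt\ell,$$
$$K_0x=(\varepsilon p,\ \varepsilon^2\Lambda^{-1}z).$$
Let $Q=0$ and $R=I$. Let $\Sigma$ be the identity, except that its $(p,y_\ell)$ and $(y_\ell,p)$ entries are $-\frac12$. Thus $\sigma=\frac12$. Since $A$ is nilpotent and $f(K)=\operatorname{Tr}(KY_KK^\top)$, Assumption 1 holds with $K_*=0$.

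*The stepsize.* Under $K_0$ we have $y^+=Sy$, so $A_{K_0}$ is nilpotent with norm one. Also $K_0A_{K_0}^tB=0$ for all $t\ge0$. Hence $X_0B=0$, $H=I$ and $N=K_0$. By (L1), $Y$ is $\operatorname{diag}(\Lambda,\Lambda,2)$ plus the off-diagonal part of $\Sigma$. It follows that
$$\ell\le\|Y\|\le\ell+\tfrac12,\qquad Gx=\big(\varepsilon(2p-y_\ell/2),\ \varepsilon^2z\big),\qquad\|BG\|=1.$$
So $\mu_1=\mu_2=2\|Y\|$, and $\eta^\circ$ solves $16\|Y\|\eta(1+2\eta)=1$. It is independent of $\varepsilon$, and
$$\frac1{17\ell}\le\eta^\circ\le\frac1{16\|Y\|}.$$
As $\varepsilon\to0$, we have $N\to0$ and $\bar c\to1/(\beta\|Y\|)\ge1/(2\|Y\|)$. For small $\varepsilon$, every $c_0\in[\bar c/2,\bar c)$ therefore gives the stepsize $\eta=\eta^\circ$.

*The cost after one step.* The first component of $K_1x$ is $\varepsilon((1-4\eta)p+\eta y_\ell)$, and the others are $O(\varepsilon^2)$. Under $K_1$ we have $y^+=Sy+2\eta z$, so the closed loop is nilpotent and $Y'=Y_{K_1}$ is independent of $\varepsilon$.

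The equation for $Y'$ gives $Y'_{z_iz_i}=i$ and $Y'_{pp}=2$. The entries $r_i=Y'_{z_{i+1}y_i}$, for $1\le i<\ell$, satisfy $r_i=r_{i-1}+2\eta i$ with $r_0=0$. Hence
$$s:=Y'_{py_\ell}=\frac{r_{\ell-1}+2\eta\ell}{\sqrt\ell}-\frac12=\eta\sqrt\ell\,(\ell+1)-\frac12\ge\frac{200}{17}-\frac12>11.$$
Consequently,
$$\begin{aligned}
\lim_{\varepsilon\to0}\frac{f(K_1)-f(K_0)}{\varepsilon^2}&=2(1-4\eta)^2-2+2\eta(1-4\eta)s+\eta^2Y'_{y_\ell y_\ell}\\
&\ge2\eta\big((1-4\eta)s-8\big)>0.
\end{aligned}$$
For small $\varepsilon$ the first step increases the cost, and (10) fails at $j=1$. Theorem IV.3 of [7] therefore needs a further restriction on $c_0$, such as the one in part (c) above.

## VI. Concluding Remarks

Under Assumption 1, an indefinite cost differs by a constant from a positive definite penalty on the deviation $u+K_*x$. Because $K_*$ is stabilizing, this deviation controls the state, and (7) expresses that fact for all gains at once. The three convergence rates then follow from the cost difference identity. The matrix $W$ enters only the analysis, and none of the stepsize formulas requires knowledge of $K_*$.

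## Appendix: Gradient Policy Analysis

The perturbation estimate below is adapted from [7, Proposition A.1], where the new gain is assumed to be stabilizing. Applied to the current covariance instead of the new one, it also proves stability.

**Lemma A.1.** *Let $K\in\mathcal S$, $0<\eta\le\bar\eta(K)$ and $L=K-2\eta G$. Then $L\in\mathcal S$ and $f(K)-f(L)\ge2\eta\|G\|_F^2$.*

*Proof.* Write $\theta=\theta(\eta)$, so that $\theta\le\frac13$ by (12). Since $A_L=A_K+2\eta BG$,
$$\|A_LYA_L^\top-A_KYA_K^\top\|\le\|Y\|\big(4\eta\|A_K\|\|BG\|+4\eta^2\|BG\|^2\big)=\theta\sigma.$$
Together with (1), this gives
$$(1-\theta)\Sigma\preceq Y-A_LYA_L^\top\preceq(1+\theta)\Sigma.$$
So $L\in\mathcal S$ by (L2), and $(1-\theta)Y_L\preceq Y\preceq(1+\theta)Y_L$ by (L1). Thus $\|Y_L\|\le\frac32\|Y\|$, and $Y_L=Y+Y^{1/2}UY^{1/2}$ with $\|U\|\le\theta/(1-\theta)\le\frac32\theta$.

It follows that $NY_L=G+GY^{-1/2}UY^{1/2}$, where $\|Y^{-1/2}UY^{1/2}\|\le\frac32\sqrt\kappa\,\theta$. By (3), (4) and (12),
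$$\begin{aligned}
f(K)-f(L)&=4\eta\operatorname{Tr}(G^\top NY_L)-4\eta^2\operatorname{Tr}(G^\top HGY_L)\\
&\ge4\eta\Big(1-\tfrac32\sqrt\kappa\,\theta-\tfrac32\eta\|H\|\|Y\|\Big)\|G\|_F^2\ \ge\ 2\eta\|G\|_F^2.\qquad∎
\end{aligned}$$

*Proof of Theorem IV.3.* By Lemma A.1, any stepsizes with $0<\eta_j\le\bar\eta(K_j)$ keep the iterates in $\mathcal S_0$. If also $\eta_j\ge d$, then $\|N_jY_j\|_F\ge\sigma\|N_j\|_F$ gives (9) with $\gamma=2d\sigma^2$, and (10) follows.

For choices (a)–(c), it remains to bound $\bar\eta$, $\eta^\circ$ and $\bar c$ away from zero on $\mathcal S_0$. On this set, $K$ and $X_K$ are bounded by Proposition III.2(a),(b), and $\sigma I\preceq Y_K\preceq\bar yI$ by (8). Hence each equation in (12) and (13) can be written as $b_2t^2+b_1t=1$ with $0\le b_1,b_2\le\Gamma$, for a constant $\Gamma$ independent of $K\in\mathcal S_0$. A positive root of such an equation is at least $\min\{1,1/(2\Gamma)\}$. ∎
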